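# Two Policies Suffice for Counterfactual Trace Completion, With or Without Low Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Alomar et al. reduce unbiased trace-driven simulation to completing a tensor that has one observed entry per column. Their recovery theorem assumes rank $r$ and a randomized trial with at least $Ar$ policies, where $A$ is the number of actions. We show that two policies suffice for every $A$ and $r$, and that low rank is unnecessary. The trace may be any injective measurable function of an $r$-dimensional latent factor.

The gain comes from matching the joint law of consecutive latents across policies. For almost every latent law, we give a necessary and sufficient condition on the policies for recovery. For deterministic policies, it amounts to the connectivity of a graph on the actions. We also treat continuous actions and bound the entrywise error under finite, perturbed data.

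## 1 Introduction

*Veritas filia temporis – Truth is the daughter of time. (after Aulus Gellius, Attic Nights XII, 11)*

A trace logged by a running system depends on hidden conditions and on the actions of the algorithm in control. To replay it under another algorithm, one must predict what the other actions would have produced under the same conditions.

CausalSim [1] makes these predictions from a randomized controlled trial (RCT), in which the hidden conditions have the same law under every policy. Its main theorem asks for an exactly low-rank tensor of potential traces and at least $Ar$ policies. Ten bitrates and three latent factors would thus call for thirty policies. Its authors observe that their proof uses only the mean of the latents, and they leave a tight analysis open.

Later work allows nonlinear traces, provided they are scalar and monotone and there are at least $A$ policies [2]. Two policies were known to suffice generically in a scalar additive model [3].

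| Result | Policies | Map from latent to trace | Invariance used |
|---|---|---|---|
| Alomar et al. [1] | $\ge Ar$ | rank $r$ | one-step mean |
| Nasr-Esfahany et al. [2] | $\ge A$ | scalar, monotone, smooth | one-step law |
| Loh [3] (generic) | 2 | scalar, additive | one-step moments |
| Theorem 3 (generic) | **2** | linear, any $r$ | one-step law |
| Theorem 1 (generic) | **2** | **any injective Borel map, any $r$** | law of two or more steps |

We prove the following.

1. For almost every latent law, the tensor is recoverable if and only if the policies meet a diversity condition. Two policies can meet it, and one cannot. This holds with or without low rank (Theorem 1).
2. In the low-rank model, the law of a single step is enough (Theorem 3). Without low rank it is not (Proposition 5).
3. For deterministic policies that act on the past, explicit hypotheses replace "almost every", and the actions may be continuous (Theorem 4).
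4. A minimum-distance estimator recovers all entries uniformly. For low-rank systems with deterministic policies, its error is $O(N^{-1/2}+\varepsilon)$, given $N$ trajectories per policy perturbed by $\varepsilon$ (Theorem 6).

## 2 Motivation

### 2.1 The Limits of Mean Invariance

In [1, Theorem 4.1], action $a$ and latent $u\in\mathbb R^r$ produce the trace $m=F_au\in\mathbb R^D$, where $F_a=Z\,\mathrm{diag}(x_a)$ has full column rank. Take $D=r$, as the proof there does. Let $\mathsf S$ be the $Ar\times K$ matrix whose $k$th column stacks the vectors $\mathbb E_k[m\mathbf 1\{\text{action}=a\}]$. The theorem asserts recovery when $\mathsf S$ has rank $Ar$.

This hypothesis needs a repair. With $W=[F_1^{-1}\cdots F_A^{-1}]$, every column of $W\mathsf S$ equals $\mathbb Eu$. Hence $\operatorname{rank}\mathsf S\le(A-1)r+1$, which is less than $Ar$ when $r\ge2$. The argument works if one assumes instead that the differences of the columns span $\ker W$. That still requires $(A-1)r+1$ policies.

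### 2.2 An Example With Two Threshold Policies

Suppose two video players both start at the lowest bitrate, and then compare a throughput estimate with thresholds. The first uses $\tau_1<\dots<\tau_{A-1}$. The second uses $\tau_j+\eta$ for a small $\eta>0$. They disagree when the estimate lies in $[\tau_j,\tau_j+\eta)$, where one picks bitrate $j+1$ and the other picks $j$.

For $A\ge3$, neither the theorem of [1] nor the instrumental variable theorem of [2] covers this trial. We will show that it generically determines every counterfactual trace, provided each of these intervals is hit with positive probability.

### 2.3 What Do Trajectories Add?

Here is the intuition. A wrong model assigns one code to different latents under different actions. A code value is described by at most $A$ latents and $A$ weights, that is, by $A(r+1)$ numbers.

Invariance of a single step gives one equation per code value, which is too few. Invariance of two steps gives one equation per *pair* of code values. With $n$ values at each step, there are $2nA(r+1)$ unknowns and $n^2$ equations. For large $n$ this system is overdetermined, however irregular the model is.

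## 3 Model and Problem Statement

### 3.1 Causal Model

Let $A\ge2$. A *system* with horizon $H$ consists of:

- an open set $\mathcal U\subseteq\mathbb R^r$ and injective Borel maps $f_a:\mathcal U\to\mathbb R^D$, for $a\in[A]$;
- a law $\mu$, with density $p$, for $\mathbf u=(u_1,\dots,u_H)\in\mathcal U^H$;
- $K$ policies, each a Borel kernel $\pi_k(\mathbf a\mid\mathbf u)$ giving the probability of $\mathbf a\in[A]^H$.

Under the law $\mathbb P_k$ of policy $k$,

$$\mathbf u\sim\mu,\qquad \mathbf a\sim\pi_k(\cdot\mid\mathbf u),\qquad m_t=f_{a_t}(u_t).\tag{1}$$

The RCT assumption is that $\mu$ does not depend on $k$. We observe $k$ and $(a_t,m_t)_{t\le H}$. The maps, the latent law and the kernels are unknown. The tensor $M$ lists $f_b(u_t)$ for every action $b$ and every step of every trajectory.

A system is *linear* if $f_a(u)=F_au$. It has *rank $r$* if moreover $F_a=Z\,\mathrm{diag}(x_a)$. A *deterministic* policy plays a sequence $\mathbf a^k(\mathbf u)$. It is *history-based* if $a^k_t$ depends only on $u_{<t}$, as happens when it acts on earlier traces.

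### 3.2 Problem Formulation

A *fit* is a family of Borel encoders $e_a:\mathbb R^D\to\mathbb R^s$ and decoders $d_a:\mathbb R^s\to\mathbb R^D$, for any $s$, whose codes $v_t=e_{a_t}(m_t)$ satisfy two conditions:

1. **(Consistency)** $d_{a_t}(v_t)=m_t$ almost surely, for all $t$ and $k$.
2. **(Invariance)** The law of $\mathbf v=(v_1,\dots,v_H)$ is the same under every $\mathbb P_k$.

Both conditions concern only the law of the data. They are the two aims of CausalSim's training, with the discriminator shown $H$ steps at once. A fit is *linear* if each $d_a$ is a $D\times r$ matrix of full column rank and $e_a$ is its pseudoinverse $d_a^+$.

A fit is *correct* if $d_b(v_t)=f_b(u_t)$ almost surely for all $b,t,k$. If every fit is correct, then the data law and the observed entries determine $M$.

Any other system with the same data law supplies a fit, namely its maps and their inverses. We call that system a *twin* if this fit is incorrect. No method can recover $M$ for both a system and its twin.

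### 3.3 Generic Latent Laws

Call a function on $\mathcal U^H$ *piecewise Lipschitz* if it is Lipschitz on each set of a countable Borel partition. Every deterministic or $\epsilon$-greedy policy has piecewise Lipschitz probabilities, since these take finitely many values.

Let $\mathcal Q$ be the space of functions $q(u,u')$ that are polynomials of degree at most $L$ in $\tanh u$ and at most $L$ in $\tanh u'$, with $\tanh$ applied coordinatewise. A *tilt* is a member of $\mathcal Q$ whose polynomial is positive on $[-1,1]^{2r}$. Tilts form an open set containing the constant $1$. We consider densities

$$p(\mathbf u)=p_0(\mathbf u)\prod_{t=1}^H\rho_t(u_t)\prod_{t=1}^{H-1}q(u_t,u_{t+1}).\tag{2}$$

Here $p_0\ge0$ is fixed, $q$ is a tilt, and the $\rho_t$ are any positive Borel functions for which $p$ integrates to one.

"Almost every" will refer to $q$ alone. Taking $q$ near $1$ gives arbitrarily small perturbations of a given density $p_0$. Taking $p_0=1$ includes the stationary Markov chains with transition density proportional to $q(u,u')\rho(u')$, for every positive density $\rho$.

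## 4 Two Policies: Theoretical Results

### 4.1 When Are Policies Diverse?

Call $S\subset[A]$ *proper* if $\emptyset\ne S\ne[A]$. Call a Borel set $E\subseteq\mathcal U$ *visited* if $\mu(u_t\in E)>0$ for some $t$. We say that $S$ is *hidden on $E$* if the law of

$$\big(\mathbf u,\ (\mathbf 1\{a_t\in S,\ u_t\in E\})_{t\le H}\big)$$

is the same under every policy.

The policies are **diverse** if no proper set is hidden on $\mathcal U$. They are **locally diverse** if no proper set is hidden on any visited set.

For example, two policies are diverse if, for each proper $S$, they play in $S$ with different probabilities at some step. This can be checked from the action logs.

### 4.2 Exploiting Trajectories for Tensor Completion

If $S$ is hidden, one can relabel the latents under the actions in $S$ without changing the data. Our main result says that this is generically the only obstruction.

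**Theorem 1.** *Let $H\ge2$ and $L\ge HA\,(HA(r+1)+1)$. Fix a piecewise Lipschitz $p_0$ and any $K$ policies with piecewise Lipschitz probabilities. There is a Lebesgue-null set $\mathcal N\subset\mathcal Q$ such that the following hold for every system with these policies and a density (2) with $q\notin\mathcal N$.*

1. **(Low rank)** *If the system is linear, then every linear fit is correct if and only if the policies are diverse.*
2. **(Arbitrary mechanisms)** *Every fit is correct if and only if the policies are locally diverse.*

*Necessity holds for every latent density: when the condition fails, there is a twin. In part 1 the twin is linear, and it has rank $r$ if the system does. For deterministic policies, $\mathcal N$ can be chosen independently of the policies.*

The proof is in Appendix A. Neither the true maps nor the fit need be continuous or monotone.

For deterministic policies, define the *disagreement graph* on $[A]$ by joining $a$ and $b$ whenever $\mu(a^k_t=a,\ a^l_t=b)>0$ for some $t,k,l$.

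**Corollary 2.** *Deterministic policies are diverse if and only if their disagreement graph is connected. If they are history-based and $p>0$ on $\mathcal U^H$, then connectivity is also equivalent to local diversity.*

In §2.2 the graph contains the path $1,2,\dots,A$. For generic positive latent densities, those two policies and two time steps therefore determine $M$, whatever $A$ and $r$ are.

**Is one column enough?** The theorem of [1] uses only the law of a single column, which is the case $H=1$ of our model. Under low rank, two policies suffice even then (Appendix B).

**Theorem 3.** *Let $H=1$. Fix any density $p_0$ on $\mathcal U$ and any policies. Let $q$ range over the polynomials of degree at most $L\ge A(Ar^2+1)$ that are positive on $[-1,1]^r$. For almost every $q$, the following holds for every linear system with latent density proportional to $p_0(u)\,q(\tanh u)$: every linear fit is correct if and only if the policies are diverse.*

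**Can the hypotheses be explicit?** They can for history-based policies (Appendix C). In the next theorem only, the actions range over any Borel subset of a Euclidean space, and all maps are jointly Borel in the action and their argument. Let $\alpha$ be the law of the action under a uniformly chosen policy and step.

**Theorem 4.** *Let the policies be deterministic and history-based, and let $p>0$ on $\mathcal U^H$. Suppose that no Borel set $S$ with $0<\alpha(S)<1$ is hidden on $\mathcal U$. A fit satisfies $d_b(v_t)=f_b(u_t)$ almost surely, for $\alpha$-almost every $b$, in each of the following cases.*

1. **(No symmetry)** *The system and the fit are linear. For every $t$ and almost every $u_{<t}$, the identity is the only invertible linear map that preserves the law of $u_t$ given $u_{<t}$.*
2. **(Informative past)** *The policies share their first action. For all $t\ge2$ and $k,l$, the latent $u_t$ is almost surely a Borel function of $\zeta=(a^k_t,a^l_t)$ and the posterior $\Gamma=\mathrm{Law}(u_{<t}\mid\zeta,u_t)$.*

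The symmetry condition holds for every positive density if $\overline{\mathcal U}$ has no nontrivial linear symmetry.

The posterior condition holds, with finitely many actions, whenever $u_t=Tu_{t-1}+\mathcal N(0,\Sigma)$ with $T$ and $\Sigma$ invertible. Indeed, given $\zeta$, the posteriors at $u_t=u$ and $u_t=u'$ have a density ratio proportional to $\exp((u-u')^\top\Sigma^{-1}Tu_{t-1})$. This ratio is constant only if $u=u'$.

### 4.3 Discussion

**Can the requirements be lowered?** With one policy every set is hidden, so two policies are necessary. The horizon and the exceptional set in Theorem 1 are needed as well.

**Proposition 5.** *Suppose that the $u_t$ are i.i.d. and that each $a_t$ is a function of $u_{<t}$ and an independent random seed. Then the system has a twin, whatever $K$ and $H$ are. If the system has rank $r$ and $u_1$ has the same law as $-u_1$, then it has a twin of rank $r$.*

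For $H=1$ this covers every latent density, even if each action has a policy that always plays it. So part 2 of Theorem 1 fails for $H=1$.

**Limitations.** The null sets in Theorems 1 and 3 are not explicit. By contrast, the repaired condition of §2.1 can be checked from the data law and has no exceptions. Our necessity statements treat the kernels as unknown. If a policy is known to randomize and its seed is logged, each value of the seed should be counted as a policy.

## 5 Algorithm

Let $\mathcal U$ be bounded. We receive $N$ independent trajectories per policy. Each recorded trace $\tilde m_t$ may differ arbitrarily from $m_t$ by at most $\varepsilon\le1$, so the recorded data need only be close to the model.

We search over one of two classes of encoders and decoders, with $s=r$ and a fixed $B\ge1$.

- In the *Lipschitz class*, all maps are $B$-Lipschitz and have norm at most $B$ at the origin.
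- In the *linear class*, $d_a$ has singular values in $[1/B,B]$ and $e_a=d_a^+$.

We assume that the class contains the truth, meaning a pair with $d_a=f_a$ and $e_a\circ f_a=\mathrm{id}$ on $\mathcal U$.

**Training.** Choose $(\hat e,\hat d)$ in the class to minimize the empirical version of

$$\mathcal L(e,d)=\sum_{k,t}\mathbb E_k\|m_t-d_{a_t}(v_t)\|+\max_k\sup_{\|\xi\|\le1}\big|\mathbb E_k\exp(i\xi\cdot\mathbf v)-\mathbb E_1\exp(i\xi\cdot\mathbf v)\big|.$$

**Counterfactual estimation.** Fill in $\hat M$ with the entries $\hat d_b(\hat e_{a_t}(\tilde m_t))$.

**Theorem 6.**

1. **(Consistency)** *If every fit in the class is correct, then $\|\hat M-M\|_\infty\to0$ in probability as $N\to\infty$ and $\varepsilon\to0$.*
2. **(Rate)** *In the setting of Theorem 1, part 1, use the linear class. Suppose that the policies are diverse, deterministic, and constant in a neighborhood of almost every $\mathbf u$. With probability at least $1-\delta$,*
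$$\|\hat M-M\|_\infty\le C\Big(\sqrt{\log(2/\delta)/N}+\varepsilon\Big),$$
*where $C$ depends only on the system and $B$.*

Appendix D gives the proof. The minimization is not convex, and we make no claim about its running time.

## 6 Related Work

**Discrete actions.** The policy label is an instrumental variable. The rank conditions of Chernozhukov and Hansen [4] and of [2] treat scalar monotone outcomes and need at least $A$ instrument values. Multivariate extensions impose forms of monotonicity [5, 6]. These results use one observation per unit. Theorem 1 uses two or more, and in exchange needs no shape restriction.

Loh [3] is the closest precursor. He proves generic identification in the scalar additive model with a binary instrument, which after taking logarithms is the positive rank-one model. His relevance assumption is the sufficient condition at the end of §4.1. He also shows that it cannot simply be dropped and that exceptional laws exist. The advantage of independence over mean restrictions is also studied in [7].

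**Continuous actions.** Binary instruments identify models with a continuous treatment under monotonicity assumptions [8, 9, 10]. Those proofs chain together treatments matched by the instrument, and our disagreement graph plays a similar role. Ruling out symmetries through conditional laws, as in Theorem 4, is related to the backdoor theorem of [2] and to [11].

**Techniques.** Temporal dependence is a known source of identifiability in nonlinear ICA [12]. Proving genericity by counting dimensions in a finite-dimensional family follows [13, 14]. The convexity step in Lemma 7 is that of Kővári, Sós and Turán [15].

## 7 Concluding Remarks

For generic latent laws, a trial does not need more policies as the number of actions or latent factors grows. It needs policies whose disagreements link all the actions. Once consecutive steps are compared jointly, low rank is unnecessary too. Efficient algorithms, rates for nonlinear mechanisms, and randomized policies over continuous actions are not settled here.

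## Appendix A: Tensor Completion With Trajectory Invariance

We use three facts about standard Borel spaces [16]. An injective Borel map has a Borel image and a Borel inverse. A probability measure disintegrates along the fibers of any Borel map. Every atomless probability measure is Borel isomorphic to Lebesgue measure on $[0,1]$.

Throughout, $c_k=\pi_k-\pi_1$.

### A.1 From Fits to Relabelings

Given a fit, define $g_a$ from $\mathcal U$ to the disjoint union $\mathbb R^s\sqcup\mathcal U$ by

$$g_a(u)=\begin{cases}e_a(f_a(u))\in\mathbb R^s&\text{if }d_a(e_a(f_a(u)))=f_a(u),\\ u\in\mathcal U&\text{otherwise.}\end{cases}$$

Each $g_a$ is Borel and injective, and $v_t=g_{a_t}(u_t)$ almost surely. By construction,

$$g_b(u_t)=v_t\quad\Longrightarrow\quad d_b(v_t)=f_b(u_t).\tag{3}$$

Suppose that the system and the fit are linear, and put $G_a=d_a^+F_a$. If $a$ is played with positive probability, consistency gives $d_aG_au=F_au$ on a set of positive Lebesgue measure. Hence $d_aG_a=F_a$, the matrix $G_a$ is invertible, and $g_a(u)=G_au$. Diverse policies play every action with positive probability, since otherwise a singleton would be hidden.

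### A.2 Cancellation Is Exceptional

A *cluster* is a nonzero, finitely supported positive measure $\lambda$ on $[A]\times\mathcal U$ with at most one atom for each action. Its *sites* are the points $z$ with $\lambda(a,z)>0$ for some $a$. A random cluster is *diffuse* if each fixed point is a site with probability zero.

Fix $k$. For a sequence of clusters $(\lambda_1,\dots,\lambda_H)$, define

$$\kappa(\mathbf z)=p_0(\mathbf z)\sum_{\mathbf a}c_k(\mathbf a\mid\mathbf z)\prod_{t=1}^H\lambda_t(a_t,z_t).$$

This vanishes unless $\mathbf z$ is a *path*, meaning that each $z_t$ is a site of $\lambda_t$. Say that $q$ *cancels* on the sequence if

$$\kappa\not\equiv0\qquad\text{and}\qquad\sum_{\mathbf z}\kappa(\mathbf z)\prod_{t<H}q(z_t,z_{t+1})=0.\tag{4}$$

This is a Borel condition on the sites and masses.

**Lemma 7.** *There is a null set $\mathcal N_k\subset\mathcal Q$ such that, for every $q\notin\mathcal N_k$ and all independent diffuse random clusters $\lambda_1,\dots,\lambda_H$, the probability that $q$ cancels is zero.*

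*Proof.* Put $n=HA(r+1)+1$. A *grid* is a family of clusters $\lambda^i_t$, for $t\le H$ and $i\le n$, no two of which share a site. Its $(i,j)$ sequence is

$$(\lambda^i_1,\lambda^j_2,\lambda^i_3,\lambda^j_4,\dots).$$

Let $\mathcal N_k$ be the set of $q$ that cancel on all $n^2$ sequences of some grid. We first show that $\mathcal N_k$ is null. To do so, we sort such pairs of $q$ and a grid into countably many types.

*Step 1: parameters of the grid.* Choose one countable partition on whose pieces $p_0$ and all the functions $c_k(\mathbf a\mid\cdot)$ are Lipschitz. Record in the type which actions occur in each cluster, which of them share a site, and which piece contains each path.

Within a type, the grid is described by the vector $\theta$ of its sites and masses. This vector has at most $nHA(r+1)=n^2-n$ entries. The coefficient $\kappa(\mathbf z)$ of each path in each sequence is a locally Lipschitz function of $\theta$.

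*Step 2: coordinates for $q$.* For sites $z,z'$ at consecutive times, put $y_{z,z'}=q(z,z')$. There are at most $nHA\le L$ sites. So for each site, some polynomial in $\tanh u$ of degree at most $L$ equals one there and zero at the other sites. Products of two such polynomials show that the $y_{z,z'}$ are linearly independent functionals on $\mathcal Q$.

Complete these functionals to a coordinate system with a subset $w$ of the monomial coefficients of $q$. Record that subset in the type. By Cramer's rule, $q$ is a locally Lipschitz function of $(\theta,y,w)$.

*Step 3: each sequence removes one coordinate.* The equation in (4) for the $(i,j)$ sequence reads $P_{ij}(y)=0$, where $P_{ij}$ is a polynomial that is affine in each variable. Since $H\ge2$, distinct paths give distinct monomials. Hence $P_{ij}$ is a nonzero polynomial. A pair of sites at consecutive times determines both $i$ and $j$, so the $n^2$ polynomials involve disjoint sets of variables.

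Let $J$ be a smallest set of variables for which the mixed derivative $\partial_JP_{ij}$ is nonzero at $y$. Such a set exists because $P_{ij}\not\equiv0$. It is nonempty because $P_{ij}(y)=0$. Pick a variable $y_*\in J$, and record $J$ and the choice of $y_*$ in the type.

The polynomial $\partial_{J\setminus\{y_*\}}P_{ij}$ vanishes at $y$ and is affine in $y_*$ with nonzero slope. Solving for $y_*$ expresses it as a locally Lipschitz function of $\theta$ and the other variables of $P_{ij}$.

Do this for every $(i,j)$. Within a type, $q$ is then a locally Lipschitz function of at most

$$(n^2-n)+(\dim\mathcal Q-n^2)=\dim\mathcal Q-n$$

real parameters. Locally Lipschitz maps do not raise Hausdorff dimension, and there are countably many types. So $\mathcal N_k$ is null.

*Step 4: positive probability yields a grid.* Suppose that $q$ cancels on independent diffuse clusters with probability $\gamma>0$. Let $X$ collect the clusters at odd times and $Y$ those at even times. Let $\chi(X,Y)$ be the indicator of cancellation. For independent copies $X_1,\dots,X_n,Y_1,\dots,Y_n$, two applications of Jensen's inequality give

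$$\mathbb E\prod_{i,j}\chi(X_i,Y_j)\ \ge\ \Big(\mathbb E\prod_i\chi(X_i,Y)\Big)^n\ \ge\ \gamma^{n^2}>0.$$

The $nH$ clusters involved are independent and diffuse, so almost surely no two share a site. Thus $q$ cancels on every sequence of some grid, and $q\in\mathcal N_k$. ∎

Set $\mathcal N=\bigcup_k\mathcal N_k$. For deterministic policies, the values $c_k(\mathbf a\mid\mathbf z)$ lie in $\{-1,0,1\}$. In Step 1 we can then partition according to $p_0$ alone and record these values in the type. This gives one null set for all deterministic policies.

### A.3 Sufficiency in Theorem 1

**Lemma 8.** *If $q\notin\mathcal N$, then for every fit the joint law of $(\mathbf u,\mathbf v)$ is the same under every policy.*

*Proof.* Let $\beta$ be a probability measure on $[A]\times\mathcal U$ with a positive density $\varphi(u)$ relative to the product of counting and Lebesgue measure. Let $\nu$ be its image under $(a,u)\mapsto g_a(u)$. Disintegrate $\beta=\int\beta_v\,\nu(dv)$ along this map.

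Each $g_a$ is injective, so $\beta_v$ is a cluster for $\nu$-almost every $v$. The same is true of $\lambda_{t,v}=(\rho_t/\varphi)\beta_v$. Under $\nu^{\otimes H}$, the clusters $\lambda_{t,v_t}$ are independent. They are diffuse because, for each $z$,

$$\int\beta_v([A]\times\{z\})\,\nu(dv)=\beta([A]\times\{z\})=0.$$

Let $\kappa_{\mathbf v}$ be their coefficient function. By (2) and the disintegration, every bounded Borel function $h$ satisfies

$$\mathbb E_kh(\mathbf u,\mathbf v)-\mathbb E_1h(\mathbf u,\mathbf v)=\int\sum_{\mathbf z}h(\mathbf z,\mathbf v)\,\kappa_{\mathbf v}(\mathbf z)\prod_{t<H}q(z_t,z_{t+1})\ \nu^{\otimes H}(d\mathbf v).\tag{5}$$

By invariance, the left side is zero whenever $h$ depends only on $\mathbf v$. So the sum in (4) vanishes for almost every $\mathbf v$. Lemma 7 now forces $\kappa_{\mathbf v}\equiv0$ for almost every $\mathbf v$. Hence (5) vanishes for every $h$. ∎

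For each $S\subseteq[A]$ containing $1$, let

$$E_S=\big\{u:\{a:g_a(u)=g_1(u)\}=S\big\}.$$

These sets partition $\mathcal U$. Almost surely,

$$\mathbf 1\{a_t\in S,\ u_t\in E_S\}=\mathbf 1\{v_t=g_1(u_t),\ u_t\in E_S\}.$$

The right side is a function of $(\mathbf u,\mathbf v)$. By Lemma 8, $S$ is hidden on $E_S$.

If the policies are locally diverse, then only $E_{[A]}$ is visited. So $g_b(u_t)=v_t$ almost surely for all $b$, and (3) shows that the fit is correct.

In the linear case with diverse policies, take $S=\{a:G_a=G_1\}$. Distinct linear maps agree only on a null set, so $E_S$ has full measure. Thus $S$ is hidden on $\mathcal U$. Diversity gives $S=[A]$, and (3) applies again. ∎

### A.4 Necessity in Theorem 1

Suppose that $g_a$ are Borel bijections preserving null sets, and that the law of $\mathbf v=(g_{a_t}(u_t))_t$ does not depend on the policy. Form a new system with latent $\mathbf v$ and maps $f_a\circ g_a^{-1}$. Its kernels are the conditional laws of $\mathbf a$ given $\mathbf v$. It has the same data law, and its entry for action $b$ is

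$$f_b\big(g_b^{-1}(g_{a_t}(u_t))\big).\tag{6}$$

*Part 1.* Let a proper set $S$ be hidden on $\mathcal U$. Regard the linear maps as defined on all of $\mathbb R^r$. Take $g_a=2I$ for $a\in S$ and $g_a=I$ otherwise. Then $\mathbf v$ is a function of $\mathbf u$ and the indicators $\mathbf 1\{a_t\in S\}$, so its law is invariant.

The new system halves $F_a$ for $a\in S$, which preserves the rank-$r$ form. Whenever exactly one of $a_t$ and $b$ lies in $S$, the entry (6) differs from the true one by a factor of two. The true entry is almost surely nonzero, so this is a twin.

*Part 2.* Let a proper set $S$ be hidden on a set $E$ that is visited at time $t$. Let $E'$ be the part of $E$ on which $u_t$ has positive density. Since $E'$ has positive measure, so does $E'\cap(E'-h)$ for some small $h\ne0$. Choose a Borel subset $E_0$ of this intersection with positive measure and diameter less than $\|h\|$.

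Let $\sigma$ swap $E_0$ and $E_0+h$ by translation, and fix all other points. Take $g_a=\sigma$ for $a\in S$ and the identity otherwise. The law of $\mathbf v$ is invariant because $S$ is hidden on $E$. If $u_t\in E_0$ and exactly one of $a_t$ and $b$ lies in $S$, then (6) equals $f_b(\sigma(u_t))\ne f_b(u_t)$. ∎

### A.5 Proofs of Corollary 2 and Proposition 5

For deterministic policies, $S$ is hidden on $E$ exactly when, for all $t,k,l$, we have $\mathbf 1\{a^k_t\in S\}=\mathbf 1\{a^l_t\in S\}$ almost surely on $\{u_t\in E\}$. For $E=\mathcal U$, this says that no edge leaves $S$.

For history-based policies, the event defining an edge depends only on $u_{<t}$. If $p>0$, this event meets $\{u_t\in E\}$ with positive probability for every visited $E$. This proves Corollary 2.

For Proposition 5, the isomorphism theorem gives a Borel bijection $\sigma$ of $\mathcal U$ that preserves the law of $u_1$ and moves almost every point. Take $g_1=\sigma$ and let the other $g_a$ be the identity. Given the seed and $u_{<t}$, the code $v_t$ has the law of $u_1$. Hence $\mathbf v\sim\mu$ under every policy. In particular $\mathbf v$ has a density, so the construction of §A.4 applies, and (6) shows that it gives a twin. In the symmetric rank-$r$ case, use $\sigma=-I$ on $\mathbb R^r$. ∎

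## Appendix B: Completion From Single Columns

Necessity in Theorem 3 was proved in §A.4. For sufficiency, assume diversity, which does not depend on the positive factor $q$. Put $n=Ar^2+1$. Here $\mathcal Q$ denotes the polynomials of degree at most $L$ in $\tanh u$, viewed as functions of $u$. Extend $p_0$ and the $c_k$ by zero outside $\mathcal U$.

Fix invertible matrices $G=(G_a)$ that are not all equal, and let $S=\{a:G_a=G_1\}$. By diversity, there is a $k$ for which $p_0\sum_{a\in S}c_k(a\mid\cdot)$ is nonzero on a set $E$ of positive measure. Up to normalization, the densities of the code under policies $k$ and $1$ differ by

$$(\Phi_Gq)(v)=\sum_a|\det G_a|^{-1}\big(c_k(a\mid\cdot)\,p_0\,q\big)(G_a^{-1}v).$$

We claim that the linear map $\Phi_G:\mathcal Q\to L^1$ has rank at least $n$. Choose $v^1,\dots,v^n\in G_1E$ with two properties:

- $(\Phi_Gq)(v^i)=0$ for all $i$ and all $q$ in a fixed basis of $\ker\Phi_G$;
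- $G_a^{-1}v^i=G_b^{-1}v^j$ only if $i=j$ and $G_a=G_b$.

Almost every choice has both. There are at most $nA\le L$ points $G_a^{-1}v^j$. So for each $i$, some $q\in\mathcal Q$ equals one at $G_1^{-1}v^i$ and zero at the other points. The map $q\mapsto((\Phi_Gq)(v^i))_i$ is therefore onto $\mathbb R^n$. It vanishes on $\ker\Phi_G$, which proves the claim.

Consequently there are test functions $h_1,\dots,h_n\in C_c^\infty(\mathbb R^r)$ such that

$$\Psi(G',q)=\Big(\int\sum_ah_i(G'_au)\,c_k(a\mid u)\,p_0(u)\,q(u)\,du\Big)_{i\le n}$$

has rank $n$ in $q$ at $G'=G$. The map $\Psi$ is smooth, so the rank is also $n$ for $G'$ in a neighborhood of $G$. Over that neighborhood, $\Psi^{-1}(0)$ is a manifold of dimension $Ar^2+\dim\mathcal Q-n<\dim\mathcal Q$. Its projection to $\mathcal Q$ is null.

Countably many such neighborhoods cover all the tuples $G$ under consideration. For $q$ outside the union of these null sets, every linear fit has equal matrices $G_a$. It is correct by (3). ∎

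## Appendix C: Explicit Conditions and Continuous Actions

We prove Theorem 4. Run all the policies on the same $\mathbf u$, and put $v^k_t=g_{a^k_t}(u_t)$. We show by induction on $t$ that $v^k_t=v^l_t$ almost surely.

Assume this for all earlier times. The map $u_{<t}\mapsto v^k_{<t}$ is injective, since it can be inverted one step at a time. Apply its inverse to the first $t-1$ codes under each policy. Invariance and the induction hypothesis give

$$(u_{<t},v^k_t)\overset{d}{=}(u_{<t},v^l_t).\tag{7}$$

*Case 1.* For almost every history, the argument of §A.1, applied to the conditional law of $u_t$, shows that $g_{a^k_t}$ and $g_{a^l_t}$ are invertible linear maps. By (7), they send that conditional law to the same measure. Thus $G_{a^l_t}^{-1}G_{a^k_t}$ preserves it and must be the identity.

*Case 2.* For $t=1$ the actions agree. Let $t\ge2$. The pairs $(\zeta,u_t)$, $(\zeta,v^k_t)$ and $(\zeta,v^l_t)$ generate the same $\sigma$-field. Since $\zeta$ is a function of $u_{<t}$, (7) provides a single kernel $\gamma$ with

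$$\Gamma=\gamma(\zeta,v^k_t)=\gamma(\zeta,v^l_t)\quad\text{almost surely}.$$

By hypothesis $u_t$, and hence $v^k_t$, is a function of $(\zeta,\Gamma)$. Write $v^k_t=\psi(\zeta,\Gamma)$. The identity $v=\psi(\zeta,\gamma(\zeta,v))$ then holds almost surely for $v=v^k_t$. By (7), it also holds for $v=v^l_t$. Hence $v^l_t=\psi(\zeta,\Gamma)=v^k_t$.

This completes the induction. Because $p>0$, Fubini's theorem shows that for almost every history, $g_{a^k_t}=g_{a^l_t}$ almost everywhere on $\mathcal U$.

Let $[g_a]$ be the class of $g_a$ modulo null sets. These classes lie in a separable metric space under local convergence in measure, and $a\mapsto[g_a]$ is Borel by Fubini's theorem. We have shown that the preimage of any Borel set under this map is hidden on $\mathcal U$. Each such preimage thus has $\alpha$-measure zero or one, so $[g_a]$ is $\alpha$-almost surely constant.

The action $a^k_t$ depends only on the past, and $u_t$ has a conditional density. It follows that $g_b(u_t)=v^k_t$ almost surely, for $\alpha$-almost every $b$. Now apply (3). ∎

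## Appendix D: Finite and Perturbed Data

We prove Theorem 6. Constants $C$ depend only on the system and $B$. Define

$$\mathrm{err}(e,d)=\max_{k,t,b}\ \operatorname*{ess\,sup}_{\mathbb P_k}\|d_b(v_t)-f_b(u_t)\|.$$

Almost surely, $\|\hat M-M\|_\infty\le\mathrm{err}(\hat e,\hat d)+B^2\varepsilon$.

### D.1 Consistency

Both classes are compact under locally uniform convergence, and $\mathcal L$ and $\mathrm{err}$ are continuous on them. The codes are bounded, so their characteristic functions are analytic. Hence $\mathcal L$ vanishes exactly at the fits, where $\mathrm{err}=0$ by hypothesis. By compactness, $\mathrm{err}\to0$ uniformly as $\mathcal L\to0$.

The integrands in $\mathcal L$ form a totally bounded set in the supremum norm. So the empirical loss is uniformly within $\omega_N+C\varepsilon$ of $\mathcal L$, where $\omega_N\to0$ in probability. The truth has zero loss, and therefore

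$$\mathcal L(\hat e,\hat d)\le2(\omega_N+C\varepsilon).\tag{8}$$

This proves part 1.

### D.2 The Rate

In the linear class, the integrands are bounded and Lipschitz in a bounded finite-dimensional parameter. Dudley's entropy bound and McDiarmid's inequality give $\omega_N\le C\sqrt{\log(2/\delta)/N}$ with probability at least $1-\delta$. By (8), it remains to prove that $\mathrm{err}\le C\mathcal L$.

Put $G_a=d_a^+F_a$ and $\Delta=\max_a\|G_a-G_1\|$. Then

$$\mathrm{err}\le C\big(\max_a\|F_a-d_aG_a\|+\Delta\big).$$

Every action is played with positive probability, so $X\mapsto\sum_{k,t}\mathbb E_k[\mathbf 1\{a_t=a\}\|Xu_t\|]$ is a norm on matrices. This bounds the first term by $C\mathcal L$. We prove $\Delta\le C\mathcal L$ by contradiction.

*Step 1: linearization.* Suppose that $\Delta_j>0$ and $\mathcal L_j/\Delta_j\to0$ along a sequence in the class. Then $\mathcal L_j\to0$, so a subsequence converges to a linear fit. By §A.3, all the $G^j_a$ tend to the same invertible matrix, and $\Delta_j\to0$.

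Write $(G^j_1)^{-1}G^j_a=I+\Delta_j\Xi^j_a$. Along a further subsequence, $\Xi^j_a\to\Xi_a$, where $\Xi_1=0$ and the $\Xi_a$ are not all zero. For small $\eta\in\mathbb R^{rH}$, take $\xi_t=(G^j_1)^{-\top}\eta_t$ in the second term of $\mathcal L_j$. Expand to first order, divide by $\Delta_j$, and pass to the limit. For every $k$ this gives

$$\int\exp(i\eta\cdot\mathbf u)\ \eta\cdot X_k(\mathbf u)\ p(\mathbf u)\,d\mathbf u=0,\qquad X_k(\mathbf u)=\big((\Xi_{a^k_t}-\Xi_{a^1_t})u_t\big)_{t\le H}.$$

By analyticity, this holds for all $\eta$. Thus $\operatorname{div}(pX_k)=0$ in the sense of distributions.

*Step 2: a local symmetry.* Apply diversity to the proper set $\{a:\Xi_a=0\}$. For some $k$ and $t$, we have $\Xi_{a^k_t}\ne\Xi_{a^1_t}$ with positive probability. Choose a point of this event that lies in the support of $\mu$ and near which both policies are constant.

On an open box $O\subseteq\mathcal U^H$ around this point, policy $k$ plays a fixed sequence $\mathbf a$ and policy $1$ plays a fixed sequence $\mathbf b$. There $X_k(\mathbf u)=Y\mathbf u$, with $Y$ block diagonal and nonzero. Let $O'$ be an open box around the same point whose closure is a compact subset of $O$.

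For $\phi\in C_c^\infty(O')$ and small $\tau$, the divergence identity gives

$$\frac{d}{d\tau}\int\phi\big(\exp(-\tau Y)\mathbf u\big)\,p(\mathbf u)\,d\mathbf u=0.$$

Fix a small $\tau>0$ with $R=\exp(\tau Y)\ne I$, and let $R_t$ be the blocks of $R$. Then

$$p(R\mathbf u)\det R=p(\mathbf u)\quad\text{for almost every }\mathbf u\in O'.\tag{9}$$

*Step 3: cancellation.* Draw $\mathbf u$ uniformly from $O'$. If $a_t\ne b_t$, set

$$\lambda_t=\rho_t(R_tu_t)\det R_t\ \delta_{(a_t,R_tu_t)}+\rho_t(u_t)\,\delta_{(b_t,u_t)}.$$

If $a_t=b_t$, then $R_t=I$, and we set $\lambda_t=\rho_t(u_t)\,\delta_{(a_t,u_t)}$. These clusters are independent and diffuse.

All their paths lie in $O$, where $c_k(\cdot\mid\mathbf z)=\delta_{\mathbf a}-\delta_{\mathbf b}$. So the sum in (4) equals $p(R\mathbf u)\det R-p(\mathbf u)$, which is almost surely zero by (9). On the other hand, $\kappa(\mathbf u)\ne0$ whenever $p(\mathbf u)>0$ and $R\mathbf u\ne\mathbf u$. This event has positive probability because $\mu(O')>0$.

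Hence $q$ cancels with positive probability, contradicting Lemma 7. ∎
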